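# Feature Clustering in Extreme Regions from Logarithmically Many Exceedances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting the features of a heavy-tailed vector into groups that are rarely extreme together is a basic way to reduce the dimension $p$ of a tail model. This paper shows that a nearly best splitting can be learned from $O(\log p)$ exceedances per margin, for any dependence structure. With $k$ exceedances per margin, a randomized algorithm finds $m$ clusters of at least $s$ features whose excess risk is $O_m(s\sqrt{\log p/k})$, up to the usual bias. The margins may be unknown, the running time is polynomial for fixed $m$ and $s$, and the rate is minimax optimal. The result cannot come from uniform convergence, which may fail until $k$ is of order $p$. It rests instead on a sampling theorem for partitions of hypergraphs with arbitrarily large hyperedges.

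## 1. Introduction

Floods, market crashes and network attacks involve many variables and are observed only a few times. Multivariate Extreme Value Theory describes such events through an *exponent measure* $\mu$, which is out of statistical reach in high dimension. Many methods therefore look for groups of features that tend to be large together (Goix et al., 2017; Chiapino et al., 2019; Janßen & Wan, 2020).

Jalalzai & Leluc (2021) pose this as an approximation problem. They seek disjoint clusters $K_1,\dots,K_m$, none too small, such that
$$\mu\approx\mu_{K_1}+\dots+\mu_{K_m},$$
without scanning all subsets of features. Their algorithm MEXICO optimizes a surrogate criterion, and their risk bound contains a term that does not vanish with the sample size. It remains to know how many extremes the approximation problem itself requires.

The available guarantees are of two kinds. The first kind assumes that the decomposition is exact. Fomichov & Ivanovs (2023) study spherical clustering under this assumption. Boulin et al. (2023) recover the clusters with a logarithmic dependence on $p$, provided that all pairs of features in a cluster are sufficiently dependent. The second kind bounds the empirical tail dependence function uniformly (Goix et al., 2015). It needs no structure, but it grows polynomially with $p$.

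When every extreme involves two features, the problem is a graph cut problem. Karger (1999) then gives logarithmic sample sizes, because a graph has few nearly minimum cuts. This counting argument fails for hypergraphs, and its extension loses a term linear in the size of the hyperedges (Kogan & Krauthgamer, 2015). Sparsifiers avoid the loss by inspecting the whole hypergraph before sampling (Chen et al., 2020), which a statistician cannot do.

**Contributions.** This paper establishes the following results.

*(i)* The algorithm *Partitioning Extremes by Random Updates* (PERU) competes with all admissible clusterings at a statistical price of order $s\log p$, under no structural assumption. It runs in polynomial time for fixed $m$ and $s$.

*(ii)* For fixed $m$ and $s\le\sqrt p/(4m)$, a lower bound shows that the resulting rate is minimax optimal.

*(iii)* Optimizing the empirical criterion exactly is not enough. A typical empirical minimizer may have constant excess risk until $k$ is of order $p$.

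**Notations.** Write $[p]=\{1,\dots,p\}$ and $y^{(K)}=(y^j\mathbf 1_{j\in K})_{j\le p}$. Integers $m\ge2$, $s\ge1$ and $p\ge ms$ are given. The letters $C,c$ denote positive absolute constants.

**Outline.** Section 2 states the problem and Section 3 builds the algorithm. Section 4 contains the guarantees and Section 5 concludes. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Mathematical background

Let $X\in\mathbb R^p$ have continuous margins $F^j$, and set $V^j=1/(1-F^j(X^j))$. We assume that $V$ is regularly varying, so that $t\,\mathbb P(V/t\in\cdot)$ converges vaguely to an exponent measure $\mu$. The *extremal coefficient* of $K\subset[p]$ is
$$\theta(K)=\mu\{y:\ y^j>1\text{ for some }j\in K\},\qquad\text{so that }\theta(\{j\})=1.$$
Let $\mu_K$ be the image of $\mu$ under $y\mapsto y^{(K)}$.

### 2.2. Probabilistic Framework & Problem Statement

A *clustering* is a partition $\mathcal K=(K_1,\dots,K_m)$ of $[p]$. It is *admissible* if every cluster has at least $s$ features. This mirrors the $\mathbb M$-set of Jalalzai & Leluc, since a mixture with weights at most $1/s$ uses at least $s$ features.

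A *pattern* is a subset $e\subset[p]$, to be read as the set of large coordinates of an observation. If $e$ meets $\lambda$ clusters of $\mathcal K$, define
$$\ell_{\rm dep}(\mathcal K,e)=(\lambda-1)_+,\qquad \ell_{\rm sup}(\mathcal K,e)=\mathbf 1\{\lambda\ge2\}.$$
Throughout, $\ell$ is either of these losses. Both are nondecreasing in $e$. The risk is
$$\mathcal R(\mathcal K)=\int\ell\big(\mathcal K,\{j:y^j>1\}\big)\,d\mu(y),$$
and $\mathcal R^\star$ is its minimum over admissible clusterings.

For $\ell_{\rm sup}$, the risk is the mass of the extremes that fit in no cluster. For $\ell_{\rm dep}$, it is the SECO coefficient of Boulin et al. (2023), and it measures exactly the error made on $\mu$.

**Proposition 1 (Approximation error).** *Let $A_x=\{y:y^j>x^j\text{ for some }j\}$. For the loss $\ell_{\rm dep}$,*
$$\mathcal R(\mathcal K)=\sum_{j=1}^m\theta(K_j)-\theta([p])=\sup_{x\in[1,\infty]^p}\Big|\sum_{j=1}^m\mu_{K_j}(A_x)-\mu(A_x)\Big|.$$
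*For both losses, $\mathcal R^\star\le(m-1)s$.*

We observe $3n$ i.i.d. copies of $X$ and fix $k\le n/2$. Let $t_j$ be the $k$-th largest value of feature $j$ among the first $n$ copies. Each remaining copy gives the pattern $\{j:X^j>t_j\}$. These patterns $\xi_1,\dots,\xi_{2n}$ depend on the data only through ranks, and they are i.i.d. given the thresholds.

**Remark 1 (Bias).** Let $\xi(u)=\{j:V^j>1/u\}$. The bias due to working at a finite level is
$$b=\sup_{0<u\le2k/n}\ \max_{\mathcal K}\big|u^{-1}\mathbb E\,\ell(\mathcal K,\xi(u))-\mathcal R(\mathcal K)\big|.$$
It tends to $0$ with $k/n$ by regular variation. If $X$ is max-stable, $\xi(u)$ meets $K$ with probability $1-(1-u)^{\theta(K)}$. For $\ell_{\rm dep}$ this gives $b\le m\,\theta([p])^2k/n$. The bias then depends on the effective number $\theta([p])$ of independent features.

## 3. Feature Clustering by Random Updates

In this section the patterns are i.i.d. copies of an arbitrary random set $\xi\subset[p]$. Write $L(\mathcal K)=\mathbb E\,\ell(\mathcal K,\xi)$, and let $L^\star$ be its minimum over admissible clusterings.

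### 3.1. Empirical Risk Minimization

**Proposition 2 (Failure of uniform convergence).** *Let $m=2$, $s=1$, $p$ even, $k\le p/40$ and $u=k/n$. There is a random pattern with $\mathbb P(j\in\xi)=u$ for all $j$ such that the following holds with probability at least $9/10$ over $n$ copies. A uniformly chosen minimizer $\widehat{\mathcal K}$ of the empirical risk has $(L(\widehat{\mathcal K})-L^\star)/u\ge1/4$ on average.*

We therefore use half of the patterns to generate a short list of candidates, and the other half to select one of them.

### 3.2. Optimization over Partial Clusterings

**States.** A *state* $\sigma$ is a partition of $[p]$ into *cells*, each carrying a *list* of labels from $[m]$. It is *compatible* with $\mathcal K$ if every cell lies in a cluster $K_j$ with $j$ in its list. The initial state has singleton cells and full lists.

For a pair of labels $J=\{i,j\}$, the *pool* of $J$ is the set of cells whose list contains $J$. Let $N_J$ be its size, and set
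$$M=2ms,\qquad \Psi(\sigma)=\prod_J\max(N_J,1)^{12m^2s}.$$

A state is *valid* if no list is empty and every nonempty pool has at least $2M$ cells. It is *faithful* to $\mathcal K$ if it is compatible with $\mathcal K$ and every nonempty pool $\{i,j\}$ has at least $M$ cells in $K_i$ and at least $M$ cells in $K_j$. Faithful states are valid.

**Proposals.** Let $\sigma$ be valid. Join two labels when their pool is nonempty. For each connected component $\Gamma$ of this graph, fix a spanning tree $F_\Gamma$, and let $U_\Gamma$ be the union of the cells whose list lies in $\Gamma$. The sets $U_\Gamma$ partition $[p]$.

For each tree edge $J$ in turn, draw $s$ cells from its pool, each uniformly among the cells not yet drawn. Their union is a cluster $G_J$. What remains of each $U_\Gamma$ is one more cluster. These $m$ clusters form the *proposal* of $\sigma$. Its expected loss on a pattern $e$ is denoted by $\ell(\sigma,e)$.

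**Moves.** A move is a guess about the unknown clustering, suggested by a pattern $e$. Call $\Gamma$ *active* if it has at least two labels and $e$ meets at least two cells of $U_\Gamma$. Three operations act on the cells of $U_\Gamma$ that meet $e$:

- *merge* them into one cell, whose list is the intersection of their lists;
- *exclude* a label $i$ from their lists;
- *restrict* their lists by intersecting them with a set $\Lambda$.

For $J\in F_\Gamma$, let $y_J$ be the number of cells of its pool that miss $e$, and set
$$r_J=(y_J/N_J)^{3s}\,\mathbf 1\{y_J\ge M\}.$$
Call $J$ *heavy* if $r_J\le1-1/(2m)$, and *light* otherwise. Let $H$ be the set of heavy edges of $F_\Gamma$, and $\Lambda$ the set of their endpoints.

For the loss $\ell_{\rm dep}$, each active component offers the following moves.

| Condition | Move | Weight |
|---|---|---|
| $H=\emptyset$ | merge | $1$ |
| $H\neq\emptyset$ and $(\Lambda,H)$ is a tree | restrict to $\Lambda$ | $1$ |
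| for each $J\in H$ with $r_J>0$ and each $i\in J$ | exclude $i$ | $m$ |

For the loss $\ell_{\rm sup}$, the only move is a merge of weight $1$. It is offered when $e\subset U_\Gamma$ for an active $\Gamma$ and $r_J>0$ for all $J\in F_\Gamma$.

Moves that leave the state unchanged are dropped. The weights sum to at most $(2m+1)(m-1)\le2m^2$. A move $a$ with weight $w_a$ leads to a state $\sigma_a$, and its *price* is $\pi_a=\Psi(\sigma_a)/\Psi(\sigma)$. Pools never grow, so $0<\pi_a\le1$.

**Resets.** A *reset* chooses an ordered pair $(i,j)$ with a nonempty pool, and a set of fewer than $M$ cells in that pool. These cells get the list $\{i\}$, and the other cells of the pool lose the label $i$. The pool is then empty.

A *reset phase* repeats the following step. With probability $1/(mp)$ it applies a uniformly chosen reset, and otherwise it stops. It also stops if no reset exists.

**Remark 2 (Origin of the ideas).** Merging is the random contraction of Karger & Stein (1996). Its extensions to hypergraphs are due to Ghaffari et al. (2017), Chandrasekaran et al. (2018) and Fox et al. (2019). Beideman et al. (2020) minimize $\ell_{\rm sup}$ under size constraints when the whole hypergraph is known. Comparing a partition with one that splits off small sets goes back to Goldschmidt & Hochbaum (1994). Our analysis also borrows the potential argument of exponential weights (Cesa-Bianchi & Lugosi, 2006).

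### 3.3. PERU Algorithm

**Algorithm 1 (PERU).** *Input:* patterns $\xi_1,\dots,\xi_{2n}$ and parameters $\varepsilon\in(0,1]$, $\delta\in(0,1)$.

1. Set $\eta=\varepsilon/(64m^2)$, $\delta'=\delta/6$ and $B=8m^4s\log p$.
2. Perform $\lceil4e^B\log(1/\delta')/\delta'\rceil$ independent runs, all on $\xi_1,\dots,\xi_n$:
   - Start from the initial state and perform a reset phase.
   - For $t=1,\dots,n$, select at most one of the moves offered by $\xi_t$, choosing $a$ with probability $\eta w_a\pi_a$. If a move is selected, apply it and perform a reset phase.
   - After each reset phase, store one proposal if the state is valid, and end the run otherwise.
3. Return the admissible stored proposal $\widehat{\mathcal K}$ with least empirical loss on $\xi_{n+1},\dots,\xi_{2n}$. If there is none, return any admissible clustering.

Every move decreases the total length of the lists, so a run stores at most $mp$ proposals. The running time is $n\,p^{O(m^4s)}\delta^{-1}\log(6/\delta)$.

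## 4. Theoretical Study

The key inequality says that a proposal can lose against a clustering only when correct guesses about that clustering are available at a low price.

**Proposition 3 (One-step inequality).** *Let $\sigma$ be faithful to an admissible clustering $\mathcal K$. Then its proposal is admissible and, for every pattern $e$,*
$$\ell(\sigma,e)-\ell(\mathcal K,e)\le\sum_aw_a\big(\mathbf 1\{\sigma_a\text{ is compatible with }\mathcal K\}-\pi_a\big).\tag{1}$$

Along a run, the product of the prices is at least $p^{-6m^4s}$. A run that keeps guessing correctly therefore cannot lose for long. This gives the following theorem.

**Theorem 1 (Sampling theorem).** *For every law of $\xi$, with probability at least $1-\delta$, PERU returns an admissible clustering such that*
$$L(\widehat{\mathcal K})\le(1+\varepsilon)L^\star+\frac{C\,m^6s\log(p/\delta)}{\varepsilon n}.$$

In the language of hypergraphs, $O_m(s\log p/(\varepsilon^2L^\star))$ random hyperedges suffice to find a $(1+\varepsilon)$-optimal partition, whatever their sizes. For constant $m$ and $s$, this is the order of Karger's bound for graphs.

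**Theorem 2 (Non-asymptotic bound).** *In the setting of Section 2, let $16\log(4p/\delta)\le k\le n/2$, and run PERU with parameters $(\varepsilon/2,\delta/2)$, where $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\mathcal R(\widehat{\mathcal K})\le(1+\varepsilon)\mathcal R^\star+\frac{C\,m^6s\log(p/\delta)}{\varepsilon k}+6b.$$
*In particular, $\varepsilon=\sqrt{\log(p/\delta)/k}$ gives*
$$\mathcal R(\widehat{\mathcal K})-\mathcal R^\star\le C\,m^6s\sqrt{\frac{\log(p/\delta)}k}+6b.$$

**Theorem 3 (Minimax lower bound).** *Consider the loss $\ell_{\rm dep}$. Let $p\ge(4ms)^2$, $n\ge8pk$ and $0<\bar R\le ms$. For every estimator $\widehat{\mathcal K}$ of an admissible clustering from $3n$ observations, there is a law with $b=0$ and $\mathcal R^\star\le\bar R$ such that, with probability at least $1/5$,*
$$\mathcal R(\widehat{\mathcal K})-\mathcal R^\star\ge c\,\min\bigg(\frac{\bar R}m,\ \sqrt{\frac{\bar R\,s\log p}{mk}}\bigg).$$

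For fixed $m$ and $\bar R\ge s\log p/k$, Theorem 2 with $\varepsilon=\sqrt{s\log p/(k\bar R)}$ matches this bound. The minimax excess risk is therefore of order $\sqrt{\bar R\,s\log p/k}$.

**Remark 3 (Exact recovery).** Suppose that $\mathcal R^\star=0$, that every other admissible partition has risk at least $\kappa$, and that $b\le\kappa/12$. Theorem 2 with $\varepsilon=1$ then gives exact recovery once $k$ exceeds $Cm^6s\log(p/\delta)/\kappa$. No pair of features needs to be strongly dependent. For instance, take $m$ equal blocks and spread the extremal mass evenly over the pairs within each block. Then $\kappa=1$ works, although all pairwise tail dependence coefficients are $O(m/p)$.

**Remark 4 (Computation).** Minimizing the empirical version of $\ell_{\rm dep}$ is a submodular partition problem. For $s=1$ and $m\le5$ it can be solved exactly in polynomial time (Liu et al., 2026, and references therein). Proposition 2 shows that an exact solver alone does not yield Theorem 2.

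## 5. Conclusion

The best decomposition of an exponent measure into disjoint clusters can be approached at the rate $\sqrt{\log p/k}$, in polynomial time, even when no decomposition is accurate. Three limits remain. The dependence on $m$ is not sharp. The exponent in the running time is too large for direct use, and no experiments are reported. Finally, the analysis does not cover overlapping clusters.

# Appendix

## A. Proofs of Theorems & Propositions

### A.1. Proof of Proposition 1

For any pattern $e$, we have $\ell_{\rm dep}(\mathcal K,e)=\sum_j\mathbf 1\{e\cap K_j\ne\emptyset\}-\mathbf 1\{e\ne\emptyset\}$. Hence
$$\sum_j\mu_{K_j}(A_x)-\mu(A_x)=\int\ell_{\rm dep}\big(\mathcal K,\{j:y^j>x^j\}\big)\,d\mu(y).$$
The right-hand side is nonnegative and nonincreasing in $x$. Its maximum is at $x=(1,\dots,1)$, which gives both identities.

If $K_2,\dots,K_m$ have size $s$, either loss is at most $|e\cap(K_2\cup\dots\cup K_m)|$. Integrating gives $\mathcal R^\star\le(m-1)s$. ∎

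### A.2. Proof of Proposition 2

Let $\xi=[p]$ with probability $u(1-2/p)$. Let $\xi=\{2i-1,2i\}$ with probability $2u/p$ for each $i\le p/2$, and let $\xi=\emptyset$ otherwise. If $\mathcal K$ splits $h$ of these pairs, then $(L(\mathcal K)-L^\star)/u=2h/p$.

The expected number of observed pairs is at most $k$. By Markov's inequality, at least $p/4$ pairs are unobserved with probability at least $9/10$. The empirical minimizers are exactly the clusterings that split no observed pair. A uniform one splits each unobserved pair with probability at least $1/2$, so $h\ge p/8$ on average. ∎

### A.3. Proof of Proposition 3

A move that leaves $\sigma$ unchanged contributes $0$ to (1), so such moves may be kept in this proof.

**Step 1 - Proposals.** Compatibility gives $U_\Gamma=\bigcup_{j\in\Gamma}K_j$. If $\Gamma=\{j\}$, the corresponding cluster of the proposal is $K_j$. Otherwise $U_\Gamma$ has at least $4ms$ cells, and fewer than $ms$ are drawn. The proposal is thus admissible.

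Let $J$ be a tree edge with $y_J\ge M$, and put $x=1-y_J/N_J$. Fewer than $M/2$ cells are drawn in total. Given all previous draws, a draw from the pool of $J$ therefore misses $e$ with probability at least
$$\max\Big(1-2x,\ \frac{1-x}2\Big)\ge(1-x)^3.$$
For the inequality, use the first term when $x\le1/3$ and the second when $x\ge1/3$. Consequently,
$$\mathbb P(G_J\cap e=\emptyset\mid\text{earlier clusters})\ge r_J,\tag{2}$$
and this is trivial when $y_J<M$. Faithfulness also gives:
$$\text{if }r_J=0,\text{ then }e\text{ meets }K_i\text{ for both }i\in J.\tag{3}$$

**Step 2 - Prices.** Let $\Gamma$ be active, and let $J\in F_\Gamma$ have $r_J>0$. Excluding a label of $J$, or restricting to a set that does not contain $J$, leaves $y_J$ cells in its pool. This multiplies the factor of $J$ in $\Psi$ by $r_J^{4m^2}$.

Now consider a merge, which involves at least two cells. If at most one of them is in the pool, $y_J$ cells remain. Otherwise $N_J\ge y_J+2$ and at most $y_J+1$ cells remain. Since $(y+1)^3\le y(y+2)^2$ for $y\ge1$, in both cases $N_J$ is multiplied by at most $(y_J/N_J)^{1/3}$. The factor of $J$ in $\Psi$ is thus multiplied by at most $r_J^{4m^2/3}\le r_J^2$.

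**Step 3 - The loss $\ell_{\rm dep}$.** Both $\mathcal K$ and the proposal refine the partition $(U_\Gamma)$. For either of them, the loss equals the loss of $(U_\Gamma)$ plus $\sum_\Gamma(\lambda_\Gamma-1)_+$, where $\lambda_\Gamma$ counts its clusters in $U_\Gamma$ that meet $e$. The terms of inactive components vanish. It is therefore enough to prove (1) for each active component separately.

Fix an active $\Gamma$, and set
$$T=\{j\in\Gamma:e\cap K_j\ne\emptyset\}\neq\emptyset,\qquad q=\sum_{J\in F_\Gamma\text{ light}}(1-r_J)\le\tfrac12.$$
For the proposal, $\lambda_\Gamma-1$ is at most the number of clusters $G_J$, $J\in F_\Gamma$, that meet $e$. By (2), the contribution of $\Gamma$ to the left-hand side of (1) is at most
$$|H|-\sum_{J\in H}r_J+q-(|T|-1).\tag{4}$$

*Exclusions.* A heavy edge satisfies $r_J^{4m^2-1}\le e^{-2m+1/4}\le1/(2m)$. The weighted prices of its two exclusions thus sum to at most $2m\,r_J^{4m^2}\le r_J$. If $\Lambda\not\subset T$, some heavy $J$ contains a label $i\notin T$. Then $r_J>0$ by (3), so the exclusion of $i$ is offered, and it is compatible with $\mathcal K$. The exclusions therefore contribute to the right-hand side of (1) at least
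$$m\,\mathbf 1\{\Lambda\not\subset T\}-\sum_{J\in H}r_J.\tag{5}$$

*Merge or restriction.* At most one such move is offered. If it is a restriction, no light edge lies inside $\Lambda$, since it would close a cycle in $F_\Gamma$. In both cases Step 2 bounds the price by
$$\prod_{J\text{ light}}r_J^2\le e^{-2q}\le1-q.$$
Let $G$ be the contribution of this move, with $G=0$ if it is not offered. Then $G\ge q-1$ always, and $G\ge q$ if the move is offered and compatible.

By (4) and (5), it remains to check that
$$|H|-|T|+1+q\le G+m\,\mathbf 1\{\Lambda\not\subset T\}.$$

- If $\Lambda\not\subset T$, the left side is at most $m-1+q$, which suffices.
- If $\Lambda\subset T$ and $|H|\le|T|-2$, the left side is at most $q-1$, which suffices.
- Otherwise $H$ is a forest on $T$ with $|T|-1$ edges, and the left side equals $q$. Either $H=\emptyset$ and $|T|=1$, or $H$ is a tree spanning $T=\Lambda$. The merge in the first case, and the restriction in the second, is offered and compatible. Hence $G\ge q$.

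**Step 4 - The loss $\ell_{\rm sup}$.** If no move is offered, there are three possibilities. Either $e$ meets two sets $U_\Gamma$, and both losses equal $1$. Or $e$ lies in $U_\Gamma$ for an inactive $\Gamma$, and both losses equal $0$. Or some $r_J=0$, and $\ell(\mathcal K,e)=1$ by (3). In each case (1) holds.

If the merge is offered, it is compatible exactly when $\ell(\mathcal K,e)=0$. Its price satisfies $\pi\le\prod_{J\in F_\Gamma}r_J$ by Step 2. The proposal has loss $0$ when all the $G_J$ miss $e$, so (2) gives $\ell(\sigma,e)\le1-\pi$. This is (1). ∎

### A.4. Proof of Theorem 1

Fix an admissible minimizer $\mathcal K^\star$ of $L$. We define a run guided by $\mathcal K^\star$ (Step 1) and compare it with a run of PERU (Step 2). This comparison shows that the guided run reaches a good state (Step 3), and that PERU imitates it often enough (Step 4). Validation concludes the proof (Step 5).

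**Step 1 - The guided run.** The guided run reads $\xi_1,\dots,\xi_n$. It selects each move $a$ compatible with $\mathcal K^\star$ with probability $\eta w_a$, and selects no other move.

Its reset phases are deterministic. While some nonempty pool $\{i,j\}$ has fewer than $M$ cells in $K_i^\star$, it applies the reset that gives these cells the list $\{i\}$. This preserves compatibility. The state $\sigma_t$ reached after $t$ patterns is therefore faithful to $\mathcal K^\star$.

For a faithful state $\sigma$, set $\Delta(\sigma)=\mathbb E\,\ell(\sigma,\xi)-L^\star$. This is nonnegative, because its proposals are admissible.

**Step 2 - Likelihood ratio.** Given the patterns, consider the decisions taken by the guided run up to time $t$. Let $D_t$ be their probability under the guided rule divided by their probability under the rule of PERU.

*Resets.* Each reset empties a pool for good, so there are at most $m^2/2$ of them. PERU applies a prescribed reset with probability at least $(mp\cdot m^2p^M)^{-1}\ge p^{-4ms}$. There are at most $mp$ reset phases, and stopping them at the right moments has probability at least $(1-1/(mp))^{mp}\ge1/4$. Resets thus contribute at most $4p^{2m^3s}$ to $D_t$.

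*Moves.* A move $a$ contributes $1/\pi_a$. The potential $\Psi$ never increases and stays between $1$ and $p^{6m^4s}$. All moves together thus contribute at most $p^{6m^4s}$.

*Idle steps.* At time $t$, let $g_t$ be the total weight of the compatible moves, and set
$$c_t=\sum_aw_a\pi_a,\qquad z_t=\ell(\sigma_{t-1},\xi_t)-\ell(\mathcal K^\star,\xi_t).$$
An idle step contributes $(1-\eta g_t)/(1-\eta c_t)$. Proposition 3 gives $g_t-c_t\ge z_t$, so this ratio is at most
$$Y_t=\Big(1+\frac{\eta z_t}{1-\eta g_t}\Big)^{-1}.$$
Set $Y_t=1$ when a move is made. Since $4p^{2m^3s+6m^4s}\le e^B$, we obtain
$$D_t\le e^B\,Y_1\cdots Y_t.\tag{6}$$

**Step 3 - Reaching a good state.** We have $\eta g_t\le1/2$ and $\eta|z_t|\le1/4$. Apply $(1+y)^{-1}\le1-y+2y^2$, valid for $y\ge-1/2$:
$$\mathbb E[Y_t\mid\text{past},\xi_t]\le1-\eta z_t+4\eta^2z_t^2.$$
Both losses in $z_t$ lie in $[0,m]$, so $z_t^2\le m\big(z_t+2\ell(\mathcal K^\star,\xi_t)\big)$. The pattern $\xi_t$ is independent of the past, and $4\eta m\le1/2$. Therefore
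$$\mathbb E[Y_t\mid\text{past}]\le1-\tfrac\eta2\Delta(\sigma_{t-1})+8\eta^2mL^\star.\tag{7}$$

Set
$$\gamma=\frac{B+3\log(1/\delta')}n,\qquad\Delta_0=16\eta mL^\star+\frac{2\gamma}\eta.$$
Call a state *good* if it is faithful to $\mathcal K^\star$ and $\Delta(\sigma)\le\Delta_0$. Let $\tau$ be the first time that $\sigma_t$ is good, with $\tau=n$ if there is none.

By (7), $\mathbb E[Y_t\mid\text{past}]\le e^{-\gamma}$ on $\{t\le\tau\}$. The process $e^{\gamma t}Y_1\cdots Y_t$ stopped at $\tau$ is thus a supermartingale, and (6) gives
$$\mathbb E[e^{\gamma\tau}D_\tau]\le e^B.$$
Moreover $\mathbb E[1/D_\tau]\le1$, because $1/D_\tau$ is a likelihood ratio. By Markov's inequality, the event
$$\mathcal G=\{D_\tau\ge\delta'\}\cap\{e^{\gamma\tau}D_\tau\le e^B/\delta'\}$$
has probability at least $1-2\delta'$. On $\mathcal G$ we have $\gamma\tau\le B+2\log(1/\delta')<\gamma n$. Hence $\tau<n$, and $\sigma_\tau$ is good.

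**Step 4 - Back to PERU.** By Markov's inequality again, with probability at least $1-4\delta'$ the patterns satisfy $\mathbb P(\mathcal G\mid\xi_1,\dots,\xi_n)\ge1/2$. For such patterns, one run of PERU reaches a good state with probability at least
$$\mathbb E[\mathbf 1_{\mathcal G}/D_\tau\mid\xi_1,\dots,\xi_n]\ge\tfrac12\delta'e^{-B}.$$

The proposal stored at that state has nonnegative excess risk, with mean at most $\Delta_0$. Its excess risk is thus at most $2\Delta_0$ with probability at least $1/2$. Each run succeeds with probability at least $\delta'e^{-B}/4$, so all runs fail with probability at most $\delta'$.

With probability at least $1-5\delta'$, some admissible stored proposal $\mathcal K^\circ$ therefore satisfies
$$L(\mathcal K^\circ)\le L^\star+2\Delta_0\le\Big(1+\frac\varepsilon4\Big)L^\star+\frac{Cm^6s\log(p/\delta)}{\varepsilon n}.$$

**Step 5 - Validation.** Let $N$ be the number of stored proposals, and put $x=\log(2N/\delta')\le Cm^4s\log(p/\delta)$. The proposals are independent of $\xi_{n+1},\dots,\xi_{2n}$. By Bernstein's inequality and a union bound, with probability at least $1-\delta'$ their empirical risks all satisfy
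$$|\widehat L-L|\le\sqrt{\frac{2mLx}n}+\frac{2mx}{3n}\le\frac\varepsilon8L+\frac{5mx}{\varepsilon n}.$$
It follows that
$$L(\widehat{\mathcal K})\le\frac{1+\varepsilon/8}{1-\varepsilon/8}\,L(\mathcal K^\circ)+\frac{12mx}{\varepsilon n}.$$
Since $\frac{1+\varepsilon/8}{1-\varepsilon/8}(1+\varepsilon/4)\le1+\varepsilon$ and $6\delta'=\delta$, the theorem follows. ∎

### A.5. Proof of Theorem 2

Let $\varepsilon_0=2\sqrt{\log(4p/\delta)/k}\le1/2$ and $u_\pm=(1\pm\varepsilon_0)k/n$. The variable $1-F^j(t_j)$ is the $k$-th smallest of $n$ uniform variables. By Chernoff's bounds, it lies outside $[u_-,u_+]$ with probability at most $2e^{-\varepsilon_0^2k/4}$.

With probability at least $1-\delta/2$, all $p$ of these variables lie in $[u_-,u_+]$. The pattern $\xi$ of a new observation then satisfies $\xi(u_-)\subset\xi\subset\xi(u_+)$ almost surely. By monotonicity of the loss, for every $\mathcal K$,
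$$u_-\big(\mathcal R(\mathcal K)-b\big)\le L(\mathcal K)\le u_+\big(\mathcal R(\mathcal K)+b\big).$$

Apply Theorem 1 conditionally on the thresholds, and use $u_+/u_-\le1+4\varepsilon_0$. With probability at least $1-\delta$,
$$\mathcal R(\widehat{\mathcal K})\le b+\Big(1+\frac\varepsilon2\Big)(1+4\varepsilon_0)(\mathcal R^\star+b)+\frac{Cm^6s\log(p/\delta)}{\varepsilon k}.$$
The total coefficient of $b$ is at most $6$. The coefficient of $\mathcal R^\star$ is at most
$$1+\varepsilon/2+6\varepsilon_0\le1+\varepsilon+18\varepsilon_0^2/\varepsilon.$$
Both claims now follow from $\mathcal R^\star\le ms$. ∎

### A.6. Proof of Theorem 3

Set
$$u=\frac{2k}n,\qquad q=\frac1{2s},\qquad\alpha=\frac{\bar R}{ms},\qquad\zeta^2=\min\Big(1,\frac{\log p}{480\,k\alpha}\Big).$$

**Step 1 - The family of laws.** For $S\subset[p]$ with $|S|\in\{0,s\}$, let $q_j=q(1-\zeta\mathbf 1_{j\in S})$. Draw a pattern $\xi$ from one of the following branches:

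- with probability $u\alpha s$, include each $j$ independently with probability $q_j$;
- for each $j$, with probability $u(1-\alpha sq_j)\ge u/2$, take $\xi=\{j\}$;
- with the remaining probability, which is at least $1/2$, take $\xi=\emptyset$.

Then $\mathbb P(j\in\xi)=u$ for every $j$. Let $Z$ be an independent standard Pareto variable. Put $X^j=Z$ for $j\in\xi$, and let the other coordinates be independent and uniform on $(0,1)$. Call the resulting law $P_S$.

Its margins are continuous. For $v\le u$, the pattern $\xi(v)$ equals $\xi$ if $Z>u/v$ and is empty otherwise. Hence $b=0$ and, with $\varphi(K)=\prod_{j\in K}(1-q_j)$,
$$\mathcal R(\mathcal K)=\alpha s\Big(m-1+\varphi([p])-\sum_{j=1}^m\varphi(K_j)\Big)\le\bar R.$$

**Step 2 - A good clustering locates $S$.** Let $|S|=s$ and $\rho=(1-q)^s\in[1/2,e^{-1/2}]$. Let $K_1$ be a largest cluster. Then $|K_1|\ge2s$, so $\varphi(K_1)\le\rho$.

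Write another cluster as a disjoint union $K'\cup W$ with $|K'|=s$, so that $\varphi(K')\ge\rho$. Moving $W$ to $K_1$ increases $\sum_j\varphi(K_j)$ by
$$\big(1-\varphi(W)\big)\big(\varphi(K')-\varphi(K_1)\big)\ge0.$$
This operation does not depend on $S$. We may thus assume that the estimator returns clusters $K_2,\dots,K_m$ of size exactly $s$.

Let $U$ be their union and $h=|U\cap S|$. Put $\beta=1+q\zeta/(1-q)$ and $\rho_1=(1-q)^{|K_1|}\le\rho^2$. The map $x\mapsto\beta^x-1$ is superadditive, so
$$\sum_j\varphi(K_j)\le\rho(m-2+\beta^h)+\rho_1\beta^{s-h}.$$
A clustering with the same sizes and $K_2=S$ attains $\rho(m-2+\beta^s)+\rho_1$. Since $\rho-\rho^2\ge1/5$, the event $\{h<s/2\}$ implies
$$\mathcal R(\widehat{\mathcal K})-\mathcal R^\star\ge\alpha s(\rho-\rho_1)(\beta^{s-h}-1)\ge\frac{\alpha s\zeta}{20}.\tag{8}$$

**Step 3 - Information bound.** We bound the Kullback–Leibler divergence by the chain rule, first for the choice of branch and then for the inclusions in the first branch. Bounding each term by a $\chi^2$ divergence gives
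$$\mathrm{KL}(P_S\|P_\emptyset)\le s\frac{(u\alpha\zeta/2)^2}{u/2}+\frac{(u\alpha s\zeta/2)^2}{1/2}+u\alpha s\cdot s\,\frac{q\zeta^2}{1-q}\le2u\alpha s\zeta^2.$$
For $3n$ observations, the divergence is at most $12k\alpha s\zeta^2\le(s\log p)/40$.

Draw $S$ uniformly among the sets of size $s$. If the data come from $P_\emptyset$, then $U$ is independent of $S$, and
$$\mathbb P(h\ge s/2)\le2^s(ms/p)^{s/2}\le p^{-s/4}.$$
If the data come from $P_S$, the data processing inequality for the event $\{h\ge s/2\}$, together with $p\ge64$, gives
$$\mathbb P(h\ge s/2)\le\frac{(s\log p)/40+\log2}{(s\log p)/4}\le\frac1{10}+\frac23<\frac45.$$
For some $S$, the bound (8) therefore holds with probability at least $1/5$. Substituting the values of $\alpha$ and $\zeta$ completes the proof. ∎
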